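# Arc Directions Can Beat Treewidth: Exact Inference in Minor-Free Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for INFERENCE in probabilistic networks are exponential in the treewidth of the moralised graph. Kwisthout and Bodlaender proved a conditional lower bound for algorithms that accept every network, and left open whether arc directions or planarity can be exploited on particular networks. We show that they can. Call a variable a *funnel* if it is binary, is unobserved, and has exactly one child. For arbitrary probability tables, we solve INFERENCE exactly in time $\|\mathcal B\|^{\mathrm{poly}(h)(w^*+1)}$. Here $h$ is the order of the largest clique minor of the moralised graph, and $w^*$ is the treewidth that remains *after every funnel has been contracted into its child*.

Suppose in particular that all non-root variables are binary and have at most one child, and that the moralised graph excludes a fixed minor. Then inference with $k\geq1$ observed or queried non-root variables takes time $\|\mathcal B\|^{O(\sqrt k)}$. This is polynomial for fixed $k$, although such networks can be planar with $n$ variables and treewidth $\Omega(\sqrt n)$. The problem becomes #P-hard if any one of the restrictions is dropped.

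## 1 Introduction

A probabilistic network $\mathcal B=(\mathbf G,\Gamma)$ specifies a joint distribution by a directed acyclic graph $\mathbf G$ and one conditional probability table for each variable. The basic computational task, INFERENCE, is to find the probability of an observation. Clique tree propagation [18] does this in time exponential in the treewidth of the *moralised graph*. That graph is undirected, so the method begins by discarding the directions of the arcs.

Several results suggest that treewidth cannot be avoided. Marx [21] proved a lower bound for constraint satisfaction on every class of graphs of unbounded treewidth, assuming the Exponential Time Hypothesis (ETH). Chandrasekaran, Srebro and Harsha [5] showed that inference in undirected models with binary variables is not polynomial in the treewidth on any such class. They assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and a polynomial grid-minor theorem, which has since been proved [6]. Their argument applies to planar graphs as well.

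For directed networks, Kwisthout and Bodlaender [16] transferred Marx's bound to algorithms that must handle *all* instances. They pointed out that their theorem says nothing about restricted classes, and named two properties that an algorithm might still exploit: the directions of the arcs, and planarity of the moralised graph.

In this paper we show that the two properties together can be exploited, with an exponential gain. Planarity can even be relaxed to the exclusion of any fixed minor. Under that assumption, *unobserved binary variables with a single child may be contracted away before treewidth is measured*. The running time is the input size raised to a power linear in the remaining treewidth. The contraction serves only to measure width. It cannot be carried out on the tables, since one contracted variable may acquire $\Omega(n)$ parents.

The effect is largest for *formula-shaped* networks, in which every non-root variable is binary and has at most one child. Roots may have any number of values and children. These networks describe Boolean formulas with noisy gates and repeated inputs, such as fault trees with shared basic events [3]. We obtain a dichotomy for them. On a minor-closed class of moralised graphs, the probability of a single observation can be computed in polynomial time, unless the class contains all graphs, in which case the problem is #P-hard.

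Earlier methods that beat treewidth restrict the *numbers* in the model. Examples are noisy-or tables [8, 14], functional dependencies [7], and planar Ising models without a field [10]. We restrict only the graph and the cardinalities. We know of no earlier polynomial algorithm for arbitrary tables on networks with bounded in-degree, no barren variables, a single observation, and treewidth $n^{\Omega(1)}$. Table 1 gives an overview. None of our results uses the ETH, whose refutation has recently been announced (see [17]).

| Study | Model | Restriction | Result |
|---|---|---|---|
| Lauritzen, Spiegelhalter [18] | directed | none | time exponential in treewidth |
| Chandrasekaran et al. [5] | undirected, binary | any class of unbounded treewidth | not polynomial in treewidth, unless NP ⊆ P/poly |
| Kwisthout, Bodlaender [16] | directed | none | no exponent $o(\mathrm{tw}/\log\mathrm{tw})$, under the ETH |
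| current study | directed | excluded minor | exponent $O(w^*+1)$ |
| current study | directed | excluded minor, formula-shaped, $k$ observed non-roots | exponent $O(\sqrt k)$, whatever the treewidth |

*Table 1: Treewidth and the complexity of inference with arbitrary tables.*

Section 2 fixes notation. Section 3 states the results and explains the idea, Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

**Definition 2.1 (probabilistic network).** *A probabilistic network $\mathcal B=(\mathbf G,\Gamma)$ consists of a directed acyclic graph $\mathbf G$ on $n$ variables and, for each variable $V$ with parents $\pi(V)$, a table of rational probabilities $\Pr(V\mid\pi(V))$. The joint distribution is the product of the tables.*

Each variable has finitely many values, and at least two. Tables are written out in full, and $\|\mathcal B\|$ denotes the length of the encoding. A *root* is a variable without parents.

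INFERENCE
**Instance:** A network $\mathcal B$ and an assignment $\mathbf e$ to some of its variables, called the *observed* variables.
**Output:** The exact value of $\Pr(\mathbf e)$.

The decision problem of [16] compares this value with a threshold when one variable is observed. A posterior probability is a quotient of two such values, so we count a queried variable as observed. An unobserved variable without children is *barren*. It can be deleted without changing $\Pr(\mathbf e)$.

The moralised graph $\mathbf G_M$ is the undirected graph formed by making each family $\{V\}\cup\pi(V)$ a clique. A *tree decomposition* of a graph assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\mathrm{tw}$ is the least possible size of a largest bag, minus one. Every clique lies in some bag, and the bags meeting a connected set form a subtree.

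A set $S$ *halves* a vertex set $I$ in a graph $G$ if every component of $G-S$ contains at most $|I|/2$ vertices of $I$. For each $I$, every tree decomposition has a bag that halves $I$. We write $N(C)$ for the set of vertices outside $C$ that have a neighbour in $C$.

The *Hadwiger number* of a graph is the largest $h$ such that $K_h$ is a minor of it. Planar graphs have $h\leq4$. We write $\mathrm{poly}(h)$ for a quantity bounded by a fixed polynomial in $h$. A graph with $k$ vertices and Hadwiger number at most $h$ has treewidth at most $\mathrm{poly}(h)\sqrt k$ [2].

An *in-forest* $F$ of a graph $G$ is a spanning forest in which each tree is directed towards one vertex, its *sink*. The *route* of $v$ is the path in $F$ from $v$ to its sink, including both ends. By $G/F$ we denote the simple graph obtained by contracting each tree of $F$.

**Definition 2.2 (route separation number).** *The number $\mathrm{sep}(G,F)$ is the least $r\geq1$ such that every vertex set of $G$ is halved by a union of at most $r$ routes of $F$.*

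**Definition 2.3 (funnels).** *A variable is a funnel if it is binary, is unobserved, and has exactly one child. The arcs leaving funnels form an in-forest $\Phi$ of $\mathbf G_M$, whose sinks are the other variables. The contracted treewidth of the instance is $w^*=\mathrm{tw}(\mathbf G_M/\Phi)$.*

Finally, a graph $H$ is *$\ell$-almost-embeddable* if it has a set $A$ of at most $\ell$ *apex* vertices such that $H-A=H_0\cup H_1\cup\dots\cup H_s$, with $s\leq\ell$, and the following hold.

- $H_0$ is embedded in a surface of Euler genus at most $\ell$.
- The *vortices* $H_1,\dots,H_s$ are pairwise disjoint, and are associated with pairwise disjoint closed discs in the surface.
- The disc of $H_i$ meets the drawing of $H_0$ exactly in the vertices $x_1,\dots,x_b$ of $H_0\cap H_i$. These *boundary vertices* lie on its boundary in that order.
- $H_i$ has a path decomposition $B_1,\dots,B_b$ with $x_j\in B_j$ and $|B_j|\leq\ell$.

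## 3 Approach

We use two results from graph theory. The first is the structure theorem of Robertson and Seymour [24], with the polynomial bounds of Gorsky, Seweryn and Wiederrecht [12]. The *torso* of a bag is the graph it induces, with its intersection with each adjacent bag made a clique.

**Theorem 3.1 (Structure Theorem).** *Every graph of Hadwiger number at most $h$ has a tree decomposition in which adjacent bags share at most $\ell$ vertices and every torso is $\ell$-almost-embeddable, where $\ell=\mathrm{poly}(h)$.*

The second is due to Dragan, Fomin and Golovach [9]. A spanning subgraph $S$ of $Q$ is a *$t$-spanner* if the ends of every edge of $Q$ are at distance at most $t$ in $S$.

**Theorem 3.2 (Spanner Theorem).** *If $Q$ has Euler genus at most $g$ and $S$ is a $t$-spanner of $Q$, then $\mathrm{tw}(Q)\leq\mathrm{poly}(g)\cdot t\cdot(\mathrm{tw}(S)+1)$.*

The following example shows where arc directions help. Take a chain $Y_0\to Y_1\to\dots\to Y_r$ of binary variables. Give each $Y_t$ with $t\geq1$ one root as a second parent, where a root may serve many times. For fixed values of the roots, $p_t=\Pr(Y_t=1)$ satisfies $p_t=\alpha_tp_{t-1}+\beta_t$, and $\alpha_t,\beta_t$ depend on a single root. With $\beta_0=p_0$,
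$$p_r=\sum_{t=0}^r\beta_t\prod_{s>t}\alpha_s .$$
Each term is a product of functions of single roots. The roots are independent, so its expectation is easy to compute. Thus conditioning on the whole chain costs $r+1$ terms, where cutset conditioning would enumerate exponentially many.

In general, an entire route of funnels can be placed in a bag at the price of one variable with $O(n)$ values. We therefore need separators made of few routes, however long the routes are. The main work is to find such separators when a minor is excluded. In the statements below, $h$ is the Hadwiger number of $\mathbf G_M$.

**Theorem 3.3 (Inference Upper Bound).** *A deterministic algorithm solves every instance of* INFERENCE *in time $\|\mathcal B\|^{\mathrm{poly}(h)(w^*+1)}$.*

**Theorem 3.4 (Few Observations).** *Suppose that there is a set $K$ of $k\geq1$ variables such that every variable has a directed path to $K$ on which at most $d$ inner vertices are not funnels. Then the same algorithm runs in time $\|\mathcal B\|^{\mathrm{poly}(h)(d+1)\sqrt k}$.*

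*In particular,* INFERENCE *on formula-shaped networks with at most $k$ observed non-root variables can be solved in time $\|\mathcal B\|^{\mathrm{poly}(h)\sqrt k}$.*

The algorithm is not given $h$, $K$, an embedding or a decomposition.

As an illustration, take a Boolean formula with gates of fan-in two, and identify all occurrences of each input variable. Suppose that the resulting graph is planar. Each gate has degree at most three, so the edge between its two inputs can be drawn alongside its incoming arcs. The moralised graph is therefore planar, and Theorem 3.4 counts the satisfying assignments in polynomial time. Planar 3SAT is NP-complete [19], but there the conjunction of the clauses is not part of the drawing.

The last theorem shows that the gain is real and that the hypotheses are needed. We call a network *planar* if its moralised graph is planar.

**Theorem 3.5 (Limits).**

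**(a)** *There are planar formula-shaped networks with $n$ binary variables, in-degree at most two, a single childless variable, and treewidth $\Omega(\sqrt n)$.*

**(b)** INFERENCE *is #P-hard in each of the following cases:*

1. *planar formula-shaped binary networks, with any number of observations;*
2. *planar networks with one observation, in which non-root variables have at most one child and at most three values;*
3. *planar binary networks with one observation, in which non-root variables have at most two children;*
4. *formula-shaped binary networks with one observation and $w^*\leq1$, with no minor excluded.*

**(c)** *Finding a most probable joint assignment is NP-hard on planar formula-shaped binary networks, even without evidence.*

**(d)** *Assume that $m$-*CLIQUE *on $N$-vertex graphs has no algorithm with running time $f(m)N^{o(m)}$ for computable $f$. Then, on planar networks with unbounded cardinalities, the exponents in Theorems 3.3 and 3.4 cannot be lowered to $o(w^*)$ or $o((d+1)\sqrt k)$.*

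Several ingredients have precedents.

- The change of basis in Lemma 4.1 is the inclusion–exclusion used for noisy-or models [8, 14], and the chain example reflects the known simplicity of width-two branching programs [4]. Dropping zero rows from clique tables goes back to [15].
- Lemma 4.3 adapts the usual construction of tree decompositions from separators, in the way that Dallard et al. [27] do for independence number.
- Separators made of tree paths originate with Lipton and Tarjan [20]. Abraham and Gavoille [1] extended them to shortest paths in minor-free graphs, and Marx and Pilipczuk [23] used them for planar square-root bounds. Our paths cannot be chosen to be shortest, since the network prescribes them.
- Our treatment of vortices follows Grohe [13].

## 4 Complexity of Inference

We first change the tables so that most assignments to a route contribute nothing. Name the values of every funnel 0 and 1. An assignment $\mathbf z$ to a set of variables is *monotone* if $z_U\leq z_V$ whenever $U$ and $V$ are funnels in that set and $V$ lies on the $\Phi$-route of $U$.

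**Lemma 4.1.** *In polynomial time one can compute rational tables $q_V$, each on the family of $V$, such that*
$$\Pr(\mathbf e)=\sum_{\mathbf z}\prod_Vq_V(\mathbf z),$$
*where the sum is over all joint assignments, and every non-monotone assignment contributes zero.*

*Proof.* Let $p_V$ be the table of $V$. If $V$ is observed, set the entries in which $V$ differs from its observed value to zero. Then $\Pr(\mathbf e)=\sum_{\mathbf x}\prod_Vp_V(\mathbf x)$. For $x\in\{0,1\}$ define
$$L(0,x)=1,\quad L(1,x)=x,\qquad R(0,x)=1-x,\quad R(1,x)=2x-1 .$$
The sum $\sum_{z\in\{0,1\}}L(z,x)R(z,x')$ equals 1 if $x=x'$ and 0 otherwise.

A funnel $V$ with child $C$ occurs in exactly two tables, $p_V$ and $p_C$. Showing only the argument for $V$, replace them by
$$\sum_xL(z_V,x)\,p_V(x)\qquad\text{and}\qquad\sum_{x'}R(z_V,x')\,p_C(x').$$
By the identity above, the total sum is unchanged. Do this for every funnel, and call the resulting tables $q_V$. Operations on different arguments of a table commute.

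Now suppose that $V$ and its child $C$ are both funnels. Applying $L(0,\cdot)$ to $p_C$ gives $\sum_x\Pr(C=x\mid\pi(C))=1$, whatever the values of the parents. Applying $R(1,\cdot)$ to the argument $V$ of this constant table gives 0. Hence $q_C$ vanishes when $z_C=0$ and $z_V=1$. All vertices of a route except the last are funnels. So every non-monotone joint assignment contains such a pair $V,C$. □

For a vertex set $X$, let $\rho(X)$ be the least number of $\Phi$-routes that cover $X$. Call a set an *antichain* if none of its elements lies on the route of another. A route contains at most one element of an antichain. Conversely, the elements of $X$ that lie on the route of no other element of $X$ form an antichain, and their routes cover $X$. So $\rho(X)$ is the largest size of an antichain in $X$, and both optima are easy to compute.

**Lemma 4.2.** *Given a tree decomposition of $\mathbf G_M$ with at most $n$ bags, each satisfying $\rho(X)\leq r$, one can compute $\Pr(\mathbf e)$ in time $\|\mathcal B\|^{O(r)}$.*

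*Proof.* On the part of a route that lies in a bag, a monotone assignment is determined by the position where the funnels change from 0 to 1 and by the value of the sink. A bag therefore has at most $(c(n+1))^r$ monotone assignments, where $c$ is the largest cardinality. They can be listed in time $\|\mathcal B\|^{O(r)}$.

Assign each $q_V$ to a bag containing the family of $V$. Run the usual sum-product computation from the leaves of the decomposition to its root, keeping only the monotone rows of each bag. This computes the sum of $\prod_Vq_V(\mathbf z)$ over all $\mathbf z$ whose restriction to every bag is monotone. By Lemma 4.1, all omitted terms are zero. After clearing the denominators of each table, all intermediate values are integers with polynomially many bits. □

Next we show that a suitable decomposition can be found.

**Lemma 4.3.** *Let $r=\mathrm{sep}(\mathbf G_M,\Phi)$. In time $n^{O(r)}$ one can compute a tree decomposition of $\mathbf G_M$ with at most $n$ bags, each satisfying $\rho(X)\leq5r+1$.*

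*Proof.* We describe a recursive procedure. Its argument is a nonempty connected set $C$ with $\rho(N(C))\leq4r$. Initially it is called on each component of $\mathbf G_M$.

Choose $v\in C$ and put $W=N(C)\cup\{v\}$. Let $I$ be a largest antichain in $W$, so $|I|\leq4r+1$. By exhaustive search, find a union $S$ of at most $r$ routes that halves $I$ in $\mathbf G_M$. Create the bag $X=W\cup(S\cap C)$, which has $\rho(X)\leq5r+1$. For each component $C'$ of $C\setminus X$, call the procedure on $C'$ and attach the first bag it creates to $X$.

We must check that $\rho(N(C'))\leq4r$. The set $C'$ lies in a component $D$ of $\mathbf G_M-S$, and
$$N(C')\subseteq(W\cap D)\cup S .$$
Let $J$ be an antichain in $W\cap D$. A route that enters $S$ stays in $S$. So if two vertices are outside $S$ and one is on the route of the other, they lie in the same component of $\mathbf G_M-S$. It follows that $J\cup(I\setminus(D\cup S))$ is an antichain in $W$. Since $I$ is a largest antichain,
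$$|J|\leq|I\cap D|+|I\cap S|\leq2r+r .$$
Thus $\rho(N(C'))\leq3r+r$, as required.

Since $N(C')\subseteq X\subseteq C\cup N(C)$, the bags form a tree decomposition. Each call uses up its vertex $v$, so there are at most $n$ calls. The value of $r$ need not be known: try $1,2,\dots$ in turn until no search fails. □

It remains to bound the route separation number. We begin with graphs on a surface.

**Lemma 4.4.** *Let $G$ have Euler genus at most $g$, and let $F$ be an in-forest of $G$. Then $G$ has a tree decomposition in which every bag is a union of at most $\mathrm{poly}(g)(\mathrm{tw}(G/F)+1)$ routes.*

*Proof.* Fix an embedding. Subdivide each edge outside $F$ twice, and attach a new pendant vertex to each original vertex. Call the new vertices *ports*. Each port is adjacent to exactly one original vertex, its *owner*.

Contract the trees of $F$ in the surface, and call the result $Q'$. It arises from $G/F$ by adding parallel edges and loops, subdividing, and adding pendant vertices. So $\mathrm{tw}(Q')\leq\max(\mathrm{tw}(G/F),2)$.

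Around each contracted vertex, join cyclically consecutive ports by an edge. The resulting graph $Q''$ lies in the same surface and has $Q'$ as a 2-spanner. By Theorem 3.2,
$$\mathrm{tw}(Q'')\leq\mathrm{poly}(g)(\mathrm{tw}(G/F)+1).$$

For an original vertex $v$, let $P(v)$ be the set of ports whose owner has $v$ on its route. This set is nonempty. If $v$ is a sink, the owners concerned form a whole tree of $F$. Otherwise they form one side of the forest edge leaving $v$. In both cases the ports of $P(v)$ are met consecutively on a walk around the tree. Hence $P(v)$ is connected in $Q''$.

Take an optimal tree decomposition of $Q''$. Replace each bag by the union of the routes of the owners of its ports. A new bag contains $v$ exactly when the old bag meets $P(v)$, so the bags containing $v$ form a nonempty subtree. An edge outside $F$ is covered because its two ports are adjacent. An edge of $F$ leaving $v$ is covered by every bag that contains $v$. □

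We now pass from surfaces to excluded minors. The degree condition in the next theorem is what allows us to remove apex vertices.

**Theorem 4.5.** *Let $G$ have Hadwiger number at most $h$. Let $F$ be an in-forest of $G$ in which at most $h$ arcs enter any vertex. Then*
$$\mathrm{sep}(G,F)\leq\mathrm{poly}(h)(\mathrm{tw}(G/F)+1).$$

*Proof.* Let $I$ be the set to be halved. Call a vertex set *light* if it contains at most $|I|/2$ vertices of $I$. In the decomposition of Theorem 3.1, choose a bag $Y$ such that every component $C$ of $G-Y$ is light.

For each such $C$, the set $N(C)$ lies in the intersection of $Y$ with an adjacent bag, so $|N(C)|\leq\ell$. Let $H$ be the graph $G[Y]$ with every $N(C)$ made a clique. It is a spanning subgraph of the torso, and is therefore $\ell$-almost-embeddable.

*Step 1: removing the apex vertices.* Delete the apex set $A$ from $G$, $F$, $Y$ and $H$. At most $\ell$ trees of $F$ are affected. They fall into at most $\ell(h+1)$ pieces, since the sink of each piece is an old sink or a predecessor of an apex vertex. Without these pieces, the new quotient graph is a subgraph of the old one. Its treewidth $w$ therefore exceeds the old treewidth by at most $\ell(h+1)$.

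Each new route is contained in an old route, and $A$ is covered by $\ell$ old routes. It suffices to find $\mathrm{poly}(\ell)(w+1)$ new routes whose removal leaves only light components. From now on $G,F,Y,H$ denote the objects after the deletion. So $H=H_0\cup\dots\cup H_s$ and $w=\mathrm{tw}(G/F)$. If $Y$ is now empty, there is nothing left to do.

*Step 2: a forest on the surface.* For $v\in Y$, let $v^+$ be the first vertex of $Y$ after $v$ on its route, if there is one. The route reaches $v^+$ directly or through a single component of $G-Y$. In both cases $vv^+$ is an edge of $H$.

Each tree of $F$ contains at most $\ell$ vertices $v\in Y$ for which $v^+$ is undefined. Indeed, if its sink lies in $Y$, the sink is the only such vertex. If its sink lies in a component $C$ of $G-Y$, all such vertices lie in $N(C)$.

Extend $H_0$ to a graph $H_0^+$ in the same surface. In the disc of each vortex, add the path $x_1x_2\dots x_b$ and a new *centre* adjacent to all of $x_1,\dots,x_b$. Define an in-forest $F_0$ of $H_0^+$ as follows.

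- Each boundary vertex points to its centre.
- Every other vertex $v$ of $H_0$ points to $v^+$, if this is defined. As $v$ is in no vortex, $vv^+$ is an edge of $H_0$.
- The remaining vertices are sinks.

Apart from a possible centre at its end, an $F_0$-route is a subset of an $F$-route. It contains at most one boundary vertex.

Call a tree of $F_0$ *central* if its sink is a centre, and *ordinary* otherwise. There are at most $\ell$ central trees. Each ordinary tree lies in one tree of $F$, its *host*. By the count above, a host contains at most $\ell$ ordinary trees.

*Step 3: the treewidth of $Q=H_0^+/F_0$.* The graph $Q$ need not be a minor of $G/F$, because $H$ has edges that $G$ lacks. We show that it has a spanner of small treewidth.

In $G/F$, repeatedly contract a tree that misses $Y$ into an adjacent vertex that represents a tree meeting $Y$. Delete any trees missing $Y$ that are left over. This gives a minor $G^\circ$ of $G/F$ whose vertices are the trees meeting $Y$.

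For each component $C$ of $G-Y$, the trees meeting $N(C)$ induce a connected subgraph of $G^\circ$. To see this, note that the trees meeting $C\cup N(C)$ are connected in $G/F$. Each of them meets $N(C)$ or lies inside $C$. Those inside $C$ can only have been contracted into trees meeting $N(C)$.

Let $S$ be the spanning subgraph of $Q$ with the following edges:

- all edges incident with a central tree;
- all edges between ordinary trees whose hosts are equal, or adjacent in $G^\circ$.

In a tree decomposition of $G^\circ$, replace each host by its ordinary trees, and add all central trees to every bag. This shows that $\mathrm{tw}(S)+1\leq\ell(w+2)$.

We claim that $S$ is an $\ell$-spanner of $Q$. An edge of $Q$ outside $S$ comes from an edge $uv$ of $H_0$ that joins two ordinary trees and is not an edge of $G$. So $u,v\in N(C)$ for some component $C$. By the connectivity just shown, there is a sequence $u=u_0,u_1,\dots,u_j=v$ in $N(C)$, with $j<\ell$, in which consecutive vertices lie in $F$-trees adjacent in $G^\circ$.

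The set $N(C)$ is a clique of $H$, and $u$ is in no vortex. Hence every $u_i$ is a vertex of $H_0$. Consider an edge $u_iu_{i+1}$ of $H$. If it lies in $H_0$, its ends are in $F_0$-trees that are equal or adjacent in $S$. If it lies in a vortex, its ends are boundary vertices of that vortex and belong to the same central tree. This proves the claim.

Since $Q$ has Euler genus at most $\ell$, Theorem 3.2 gives $\mathrm{tw}(Q)\leq\mathrm{poly}(\ell)(w+1)$.

*Step 4: restoring the vortices.* By Lemma 4.4, $H_0^+$ has a tree decomposition whose bags are unions of at most $r=\mathrm{poly}(\ell)(w+1)$ routes of $F_0$. Each bag contains at most $r$ boundary vertices. Delete the centres. Whenever a bag contains a boundary vertex $x_j$, add the vortex bag $B_j$ to it.

A vortex vertex $u$ now occurs exactly in the bags that previously met $\{x_j:u\in B_j\}$. This set is a path in $H_0^+$, so these bags form a subtree. We have therefore obtained a tree decomposition $\mathcal T$ of $H$. Each of its bags is covered by at most $r(\ell+1)$ routes of $F$.

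*Step 5: choosing a bag.* Assign each vertex of $I\cap Y$ to a node of $\mathcal T$ whose bag contains it. For each component $C$ of $G-Y$, assign all of $I\cap C$ to one node whose bag contains the clique $N(C)$. Choose a node $t$ such that each component of $\mathcal T-t$ receives at most $|I|/2$ vertices. Let $X$ be its bag.

Let $D$ be a component of $G-X$. If $D$ misses $Y$, it is light by the choice of $Y$. Otherwise $D\cap Y$ is connected in $H-X$, so all bags meeting it lie in one component of $\mathcal T-t$. Every component of $G-Y$ inside $D$ has a neighbour in $D\cap Y$. Thus all of $I\cap D$ is assigned to that component of $\mathcal T-t$, and $D$ is light. The routes covering $X$ form the required separator. □

The upper bounds now follow.

*Proof of Theorem 3.3.* Every family is a clique of $\mathbf G_M$, so every variable has fewer than $h$ parents. Theorem 4.5 therefore applies to $\Phi$, and gives $\mathrm{sep}(\mathbf G_M,\Phi)\leq\mathrm{poly}(h)(w^*+1)$. Compute a decomposition by Lemma 4.3, and apply Lemma 4.2. □

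*Proof of Theorem 3.4.* For each variable $V\notin K$, choose the first arc of a directed path from $V$ to $K$ with the fewest inner non-funnels. These arcs form an in-forest $F$ with sink set $K$. By induction in reverse topological order, the $F$-route of each variable attains this minimum. So it has at most $d$ inner non-funnels.

The graph $\mathbf G_M/F$ has $k$ vertices and Hadwiger number at most $h$. Its treewidth is therefore at most $\mathrm{poly}(h)\sqrt k$, and Theorem 4.5 gives $\mathrm{sep}(\mathbf G_M,F)\leq\mathrm{poly}(h)\sqrt k$.

An $F$-route is covered by the $\Phi$-routes of its first two vertices and of the successor of each inner non-funnel. Hence
$$\mathrm{sep}(\mathbf G_M,\Phi)\leq(d+2)\,\mathrm{poly}(h)\sqrt k ,$$
and Lemmas 4.3 and 4.2 give the time bound.

For a formula-shaped network, first delete barren variables repeatedly. Then remove isolated observed roots, each of which contributes a single factor. Let $K$ be the set of observed non-root variables. Every remaining variable outside $K$ has a child, so following children leads to $K$. All inner vertices of such a path, up to its first vertex in $K$, are funnels. The first statement thus applies with $d=0$. □

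Finally, we prove the limits.

*Proof of Theorem 3.5.* **(a)** Let $\Lambda_m$ be the graph on the pairs $(i,j)$, with $0\leq i\leq m$ and $1\leq j\leq m$, that is the union of the paths
$$Z_i:\quad(i-1,1),\,(i,1),\,(i-1,2),\,(i,2),\,\dots,\,(i-1,m),\,(i,m)\qquad(1\leq i\leq m).$$
The map $(i,j)\mapsto(i+j,j)$ shows that $\Lambda_m$ contains a square grid of side $\lfloor m/2\rfloor$.

Traverse $Z_1$ forwards, $Z_2$ backwards, and so on. List the edges as $u_1v_1,\dots,u_rv_r$, each in the direction of traversal. The *snake network* has a binary root $X_u$ for each vertex $u$, a chain of binary variables
$$B_0\to A_1\to B_1\to\dots\to A_r\to B_r ,$$
and arcs $X_{u_s}\to A_s$ and $X_{v_s}\to B_s$. It is formula-shaped and has $\Theta(m^2)$ variables, of which only $B_r$ is childless.

In the moralised graph, each use of a root joins it to both ends of one chain edge. Draw the chain on a line, with the roots of even rows $i$ above it and those of odd rows below it. The roots of row $i$ are used only for $Z_i$ and $Z_{i+1}$, and in opposite orders. So no two roots on the same side alternate along the line, and the graph is planar.

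Each $A_s$ is adjacent to both $X_{u_s}$ and $X_{v_s}$. The moralised graph therefore contains a subdivision of $\Lambda_m$, and has treewidth $\Omega(m)$.

**(b)** Counting the independent sets of a planar graph $P$ is #P-hard [26]. A minor model of $P$ in a grid of polynomial size can be found in polynomial time [25], and hence also in some $\Lambda_m$. Put a constraint $\psi_s$ on each edge $u_sv_s$ of $\Lambda_m$:

- equality, on a spanning tree of each branch set;
- "not both 1", on one edge for each edge of $P$;
- the trivial constraint elsewhere.

Under uniform independent roots, the probability that all constraints hold is the number of independent sets of $P$ times a known power of two. We express this probability in four ways. In each of them $B_0=1$ with certainty.

1. In the snake network, let $A_s$ copy $X_{u_s}$, and let $B_s=\psi_s(A_s,X_{v_s})$. Observe $B_s=1$ for all $s$.

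2. Give $A_s$ a third value *fail*, which it takes exactly when $B_{s-1}=0$. Otherwise it copies $X_{u_s}$. Let $B_s=1$ exactly when $A_s\neq\textit{fail}$ and $\psi_s(A_s,X_{v_s})$ holds. Observe $B_r=1$.

3. Add a binary variable $A'_s$ with parents $B_{s-1}$ and $X_{v_s}$, and give $B_s$ the parents $A_s,A'_s$ instead of its old ones. The roots $X_{u_s}$ and $X_{v_s}$ lie on opposite sides of the line. Drawing $A_s$ and $A'_s$ on the corresponding sides keeps the moralised graph planar. Each of our constraints has the form $f(X_{u_s})\circ f'(X_{v_s})$, with $\circ$ either $\vee$ or $\oplus$. Put
$$A_s=B_{s-1}\wedge f(X_{u_s}),\qquad A'_s=B_{s-1}\wedge f'(X_{v_s}),\qquad B_s=A_s\circ A'_s .$$
Then $B_s=B_{s-1}\wedge\psi_s(X_{u_s},X_{v_s})$. Observe $B_r=1$.

4. Let $A_s$ and $A'_s$ be copies of $X_{u_s}$ and $X_{v_s}$, with no other parents. Let $C_s=\psi_s(A_s,A'_s)$ and $B_s=B_{s-1}\wedge C_s$, and observe $B_r=1$. Contracting the funnels leaves a star, so $w^*\leq1$.

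**(c)** Use the snake network and the same constraints. Let $B_0=1$, and let $A_s$ copy $X_{u_s}$. Let $\Pr(B_s=1\mid A_s,X_{v_s})$ be 1 if $\psi_s$ holds, and $1/2$ otherwise. In each branch set, give one root prior odds $1+\delta$ in favour of the value 1, where $\delta=1/(2|V(P)|)$. All other roots are uniform.

Suppose that an assignment to the roots violates $a$ constraints and sets $b$ of the chosen roots to 1. Its best extension has probability proportional to $2^{-a}(1+\delta)^b$. Since $(1+\delta)^{|V(P)|}<2$, an optimal assignment violates no constraint and describes a maximum independent set of $P$. Finding one is NP-hard [11].

**(d)** We use the grid encoding of CLIQUE from [22]. Given a graph with at least one edge, create variables $W_{ij}$ for $1\leq i,j\leq m$. The parents of $W_{ij}$ are $W_{i-1,j}$ and $W_{i,j-1}$, where these exist.

The variable $W_{ij}$ draws a uniformly random ordered pair of vertices, equal if $i=j$ and adjacent otherwise. It takes the value *fail* instead if a parent has failed, if its first coordinate differs from that of $W_{i,j-1}$, or if its second coordinate differs from that of $W_{i-1,j}$.

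Write $m=ab$. Whenever $a$ divides both $i$ and $j$, give $W_{ij}$ an observed child which states that it has not failed. The evidence has positive probability exactly when the graph has an $m$-clique.

The moralised graph is a triangulated grid with pendant vertices. It is planar, and $w^*=O(m)$. The observed variables form a set $K$ with $k=b^2$ and $d\leq2a-2$, so $(d+1)\sqrt k\leq2m$. Either improvement would therefore solve $m$-CLIQUE with exponent $o(m)$. □

## 5 Conclusion

We have shown that low treewidth of the moralised graph is not necessary for efficient exact inference, even when the tables are arbitrary. If a fixed minor is excluded, it is enough that the treewidth is bounded after contracting all unobserved binary variables with one child. This answers the question of Kwisthout and Bodlaender whether arc directions and planarity can be exploited. It does not conflict with their theorem, which concerns algorithms for all networks.

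The gain comes from the fact that conditional probabilities sum to one, and from cancellation between signed terms. Neither is available to a method that sees only the moralised graph. On the snake networks, the probability of a single observation can be computed in polynomial time, while finding a most probable assignment is NP-hard.

The result has two limitations. First, the polynomial in $h$ inherited from the structure theorem has high degree, although the algorithm itself depends only on the route separation number. Second, our dichotomy covers formula-shaped networks on minor-closed classes. We do not claim that bounded route separation number is necessary for polynomial time on arbitrary classes of directed graphs.
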